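# Aspect Ratio and Residual Dependence of the Independent Components of α-Stable Disc Images

Claude

*Autonomous unpublished manuscript*

**Abstract**—Experiments show that independent-component analysis (ICA) of images produces oriented filters. We determine how elongated these filters are, and how much dependence they leave, for a sparse image model with edges. The image is a periodic, ideally band-limited superposition of transparent discs with symmetric-α-stable (SαS) amplitudes, $0<\alpha<2$. The radius $r$, measured in pixels, may have any density that varies by a bounded factor on each octave. We minimize the mutual information per coefficient over all invertible matrices. The answer is governed by the number $\ell=(\mathbb E r/\mathbb E r^{\alpha/2})^{1/(2-\alpha)}$. The minimum is $(1/\alpha-1/2)\log\ell$, up to an error of order $1+\log\log(\mathrm e\ell)$. An explicit orthonormal basis attains it up to an additive constant, whereas fixed wavelet filter banks leave at least twice as much dependence to first order. In every optimal transform, all but a fraction $\varepsilon$ of the normalized filters lie within $\varepsilon$ of a combination of boundedly many directional wavelets of aspect ratio $\ell$. The bound depends on $\varepsilon$, but not on $\ell$ or on the image size. For power-law radii, the aspect ratio passes from that of wavelets to that of curvelets, with an exponent that depends on $\alpha$.

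## I. Introduction

A linear transform is useful for coding when its coefficients are close to independent. For stationary Gaussian signals, a Fourier-type basis achieves this. For other signals, the best transform is usually sought numerically, by independent-component analysis (ICA) [1]. On natural images, ICA and sparse coding return localized, band-pass, oriented filters [2], [3], which are commonly attributed to edges. Measurements also show that these filters remove only slightly more dependence than other decorrelating transforms [4].

Harmonic analysis offers candidates for such filters, notably curvelets [5] and systems with other scaling laws [6]. Donoho and Flesia proposed that constructions of this kind account for the ICA experiments [7]. However, the optimality of these systems concerns approximation rates, and it does not identify the minimizers of mutual information. On the probabilistic side, least dependent bases have been found for the spike process [8]. Models made of random discs, either opaque or transparent, reproduce several statistics of real images [9]–[11]. We know of no published determination of the least mutual information, or of the shape of its minimizers, for such a model.

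Pad and Unser observed that stable laws make ICA tractable, because the entropy of a coefficient is then the logarithm of an $\ell_\alpha$ quasi-norm plus a constant [12]. For stable AR(1) processes, they proved that operator-like wavelets outperform the discrete cosine transform, and they found numerically that these wavelets are the best orthogonal transform for $\alpha\le1$. Orthogonality is essential in their setting, since the prediction-error filter decouples an AR(1) process exactly.

In this paper, we apply their model-based view of ICA to images made of transparent discs with SαS amplitudes, $0<\alpha<2$. The problem is now nontrivial even without orthogonality. Under a mild regularity condition on the density of the radii, we find the least mutual information to leading order and construct an orthonormal basis that is optimal up to a constant. We also prove a converse: any transform that is optimal up to a constant consists mostly of short combinations of directional wavelets, whose aspect ratio is given by two moments of the radius.

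Section II recalls the criterion, and Section III introduces the model and the wavelets. Section IV reduces the optimization to four propositions. The main theorems are stated in Section V, and their limitations are discussed in Section VI. The proofs are in the appendices.

## II. Performance Measure

Let $\mathbf s\in\mathbb R^N$ be a random vector with finite differential entropy $\mathbb H(\mathbf s)$. For an invertible matrix $\mathbf H$ and $\mathbf y=\mathbf H\mathbf s$, the redundancy per coefficient is

$$
\mathrm R(\mathbf H)=\frac1N\,\mathbb D\big(p_{\mathbf y}\,\|\,p_{y_1}\cdots p_{y_N}\big)=\frac1N\Big(\sum_{n=1}^N\mathbb H(y_n)-\log|\det\mathbf H|-\mathbb H(\mathbf s)\Big). \tag{1}
$$

This is the compression criterion of [12] and the mutual-information contrast of [1]. It does not change when the rows of $\mathbf H$ are rescaled, so we normalize them to unit Euclidean length. We write $\mathrm R_{\rm ICA}$ for the infimum of (1) over all invertible matrices.

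## III. Modeling and Wavelet Analysis of SαS Disc Images

### A. SαS Disc Images

Let $M\ge5$ be odd, let $N=M^2$, and let $\mathbb T=(\mathbb R/M\mathbb Z)^2$ carry the Lebesgue measure. Lengths are measured in pixels. The radii have a probability density $q$ that vanishes outside $[1,M/2]$ and satisfies

$$
\sup_{[\rho,2\rho)}q\le C_0\inf_{[\rho,2\rho)}q,\qquad \rho=1,2,4,\dots \tag{2}
$$

In particular, $q$ may vanish on whole octaves. The image is

$$
s=\int \mathbf 1_{B(x,r)}\;w(\mathrm dx,\mathrm dr),
$$

where $B(x,r)$ is the disc with center $x$ and radius $r$, and $w$ is SαS white noise with control measure $\mathrm dx\,q(r)\,\mathrm dr$ [13]. Fields of this type arise as limits of weighted random-ball models [14]. With $T_r\psi(x)=\int_{B(x,r)}\psi$, we have

$$
\mathbb E\,\mathrm e^{\mathrm i\langle s,\psi\rangle}=\mathrm e^{-\sigma(\psi)^\alpha},\qquad \sigma(\psi)^\alpha=\int\|T_r\psi\|_\alpha^\alpha\,q(r)\,\mathrm dr. \tag{3}
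$$

Let $\mathcal P$ be the space of real trigonometric polynomials on $\mathbb T$ with frequencies in $\Omega=(2\pi/M)\mathbb Z^2\cap(-\pi,\pi)^2$. Sampling on the integer grid, or on any translate of it, is an isometry from $\mathcal P$ onto $\mathbb R^N$. The observed vector $\mathbf s$ consists of the samples of the orthogonal projection of $s$ onto $\mathcal P$. Each row $\mathbf h_n$ of $\mathbf H$ thus corresponds to a filter $\psi_n\in\mathcal P$, and $y_n=\langle s,\psi_n\rangle$.

Write $\mu_p=\int r^pq(r)\,\mathrm dr$, and set

$$
\beta=\frac1\alpha-\frac12,\qquad \theta=1-\frac\alpha2,\qquad \ell=\Big(\frac{\mu_1}{\mu_{\alpha/2}}\Big)^{\frac1{2-\alpha}},\qquad \sigma_*^\alpha=\mu_{\alpha/2}\,\ell^{\theta}=\mu_1\ell^{-\theta}. \tag{4}
$$

Then $1\le\ell\le\sqrt M$. Throughout, $0<\alpha<2$. The positive constants $c$ and $C$, and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $\alpha$, on $C_0$, and on smooth windows that are fixed once and for all.

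### B. Directional Wavelets

Fix smooth real windows $v_1$ and $v_2$, supported in $[1/2,2]$ and $[-1,1]$ respectively, such that $\sum_{j\in\mathbb Z}v_1(2^jt)^2=1$ for $t>0$ and $\int v_2^2=1$. For a power of two $\lambda\in(1/M,8]$, a position $x$, and a unit vector $e$, define a function on the plane by

$$
\widehat\gamma_{\lambda,x,e}(\xi)=\lambda^{-1}\ell^{1/2}\,v_1(|\xi|/\lambda)\,v_2\big(\ell\,\angle(\xi,e)\big)\,\mathrm e^{-\mathrm i\xi\cdot x}. \tag{5}
$$

Its periodization $g_{\lambda,x,e}$ is a *directional wavelet of frequency $\lambda$ and aspect ratio $\ell$*. It oscillates along $e$ and is concentrated on a rectangle of width $1/\lambda$ and length $\ell/\lambda$. We count the constant function $1/M$ as the wavelet of frequency $1/M$. A computation with Fourier series gives

$$
\psi=\bar\psi+\sum_\lambda\lambda^2\int_{\mathbb T\times S^1}\langle\psi,g_{\lambda,x,e}\rangle\,g_{\lambda,x,e}\,\mathrm dx\,\mathrm de,\qquad\psi\in\mathcal P. \tag{6}
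$$

Here $\bar\psi$ is the mean of $\psi$, and the term of index $\lambda$ is $\psi$ filtered by $v_1(|\xi|/\lambda)^2$.

*Note 1:* The following heuristic explains (4). A fine-scale wavelet of length $L$ responds to discs of radius $r$ whose centers fill an area of about $L+r/L$. Its total squared response is about $r$. Hence $\sigma^\alpha\approx\mu_{\alpha/2}L^\theta+\mu_1L^{-\theta}$, which is smallest at $L=\ell$. We must show that no other filter does better, and that every filter that does as well is made of such wavelets.

## IV. Search for the Optimal Transformation

Define the relative dispersion of a nonzero filter by $K(\psi)=\sigma(\psi)/(\sigma_*\|\psi\|_2)$. By (3), $\mathbb H(y_n)=\log\sigma(\psi_n)+h_\alpha$, where $h_\alpha$ is the entropy of a standard SαS variable. Therefore,

$$
\mathrm R(\mathbf H)=\mathrm R_0+\frac1N\sum_{n=1}^N\log K(\psi_n)+\frac1N\log\frac1{|\det\mathbf H|},\qquad \mathrm R_0=\log\sigma_*+h_\alpha-\frac{\mathbb H(\mathbf s)}N. \tag{7}
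$$

The determinant term is nonnegative by Hadamard's inequality. The first proposition bounds the middle term from below.

**Proposition 1.** *Every nonzero $\psi\in\mathcal P$ satisfies $K(\psi)\ge c$.*

Thus (7) tends to infinity as $\det\mathbf H\to0$, and the infimum $\mathrm R_{\rm ICA}$ is attained.

To match this bound, we cut the frequency square into radial parallelograms and use a Meyer-type basis on each. Bases built on frequency tiles go back to brushlets [15]. Fix a smooth real function $\omega$ that vanishes near $0$ and satisfies $\omega(u+1/2)=\pi/2-\omega(u)$. Set

$$
G_1(u)=\sqrt2\,\mathrm e^{2\pi\mathrm iu}\sin\omega(u),\qquad G_{j+1}(u)=\sqrt2\cos\omega(u)\,G_j(2u),\qquad G_{j,m}(u)=G_j(u)\,\mathrm e^{2\pi\mathrm i2^jmu}.
$$

Let $L$ be the power of two in $(\ell/2,\ell]$, and write the frequencies as $\xi=2\pi(k_1,k_2)/M$. The matrix $\mathbf H_\ell$ is built in four steps.

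1. For each integer $\nu\in[-L,L)$, put $v=Lk_2-\nu k_1$ and consider the sector $0<v<k_1<M/2$. It is a triangle in the $(k_1,v)$-plane.
2. Take the maximal dyadic squares $[a,a+B)\times[b,b+B)$ whose closure lies in this open triangle. Keep those with $B\ge2L$.
3. On each square, form the arrays of Fourier coefficients

$$
\frac{\sqrt L}{B}\,G_{j,m}\Big(\frac{k_1-a}B\Big)\,G_{j',m'}\Big(\frac{v-b}B\Big), \tag{8}
$$

extended by zero, for $2\le2^j\le B$, $0\le m<B2^{-j}$, $2\le2^{j'}\le B/L$, and $0\le m'<B2^{-j'}/L$. Repeat with $k_1$ and $k_2$ exchanged.

4. Apply the unitary inverse Fourier transform, and take $\sqrt2$ times the real and imaginary parts. Complete this system arbitrarily to an orthonormal basis of $\mathcal P$.

**Proposition 2.** *The construction yields an orthogonal matrix $\mathbf H_\ell$ whose filters satisfy $\frac1N\sum_n\log K(\psi_n)\le C$.*

The central step is an inverse theorem for Proposition 1.

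**Proposition 3.** *Let $E\ge2$, and let $\psi\in\mathcal P$ satisfy $\|\psi\|_2=1$ and $K(\psi)\le E$. Then $\|\psi-\sum_kc_kg_k\|_2\le1/E$ for a sum of at most $E^C$ terms, in which $|c_k|\le1$ and each $g_k$ is a directional wavelet of aspect ratio $\ell$ and frequency at least $E^{-C}$.*

The last proposition shows that $\mathbb H(\mathbf s)$ is finite and locates $\mathrm R_0$.

**Proposition 4.** *We have*

$$
-C\le\frac{\mathbb H(\mathbf s)}N-\frac1\alpha\log\mu_{\alpha/2}\le\beta\log\log(\mathrm e\ell)+C.
$$

The four propositions are proved in Appendices A–D.

## V. Results for Different Transformations

To compare ICA with classical transforms, define the spread of a matrix as

$$
\mathrm S(\mathbf H)=\frac1N\log\frac{\prod_n\|\mathbf h_n\|_1}{|\det\mathbf H|}.
$$

The spread is bounded for orthogonal block transforms with a fixed block size. It is also bounded for two-dimensional wavelet transforms built from a fixed finite filter bank, whether orthogonal or given by lifting steps. Indeed, such a transform can be scaled so that $|\det\mathbf H|=1$ and the $O(4^{-j}N)$ rows of level $j$ have $\|\mathbf h_n\|_1\le A^j$, where $A$ depends on the filter bank.

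**Theorem 1.** *Let $0<\alpha<2$, and let the disc image satisfy (2). Then*

$$
\beta\log\ell-\beta\log\log(\mathrm e\ell)-C\le\mathrm R_{\rm ICA}\le\beta\log\ell+C, \tag{9}
$$

$$
\mathrm R(\mathbf H_\ell)\le\mathrm R_{\rm ICA}+C. \tag{10}
$$

*Moreover, every invertible $\mathbf H$ satisfies*

$$
\mathrm R(\mathbf H)\ge\mathrm R_{\rm ICA}+\beta\log\ell-2\beta\,\mathrm S(\mathbf H)-C, \tag{11}
$$

*and the real discrete Fourier transform satisfies*

$$
\mathrm R(\mathrm{DFT})=\mathrm R_{\rm ICA}+\beta\log(N/\ell)+O(1). \tag{12}
$$

To first order as $\ell\to\infty$, the Fourier basis therefore leaves a redundancy of $\beta\log N$, wavelets leave at least $2\beta\log\ell$, and ICA leaves $\beta\log\ell$. The gain of ICA over wavelets is unbounded, and so is the dependence that no linear transform can remove. By (10), imposing orthogonality costs only a constant.

The second theorem describes all near-optimal transforms.

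**Theorem 2.** *Under the same assumptions, let $\mathbf H$ be invertible with unit rows and $\mathrm R(\mathbf H)\le\mathrm R_{\rm ICA}+\Gamma$. For every integer $m\ge2$, all but at most $C(1+\Gamma)N/\log m$ of its filters satisfy*

$$
\Big\|\psi_n-\sum_{k=1}^mc_kg_k\Big\|_2\le m^{-c}, \tag{13}
$$

*for some coefficients $|c_k|\le1$ and some directional wavelets $g_k$ of aspect ratio $\ell$ and frequency at least $1/m$.*

Both theorems are proved in Appendix E. Theorem 2 applies with $\Gamma=0$ to every ICA solution. By (10), it applies with $\Gamma=C$ to every optimal orthogonal transform, which is the notion of ICA used in [12].

*Note 2:* The approximation (13) identifies the aspect ratio. Consider two wavelets of the form (5), with frequencies at least $1/m$ and aspect ratios $1\le\ell_1\le\ell_2\le\sqrt M$. The second has $O(N/\ell_2)$ nonzero Fourier coefficients, so their inner product is $O(m^2\sqrt{\ell_1/\ell_2})$. If a unit filter is within $1/4$ of a sum as in (13) for both ratios, it follows that $\ell_2/\ell_1\le Cm^8$.

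As an example, let $q(r)\propto r^{-\tau}$ on $[1,\rho)$, where $\rho\le M/2$ is a power of two. For fixed $\tau$ and $\rho\to\infty$, formula (4) gives

$$
\ell\asymp\begin{cases}\rho^{1/2},&\tau<1+\alpha/2,\\[2pt] \rho^{(2-\tau)/(2-\alpha)},&1+\alpha/2<\tau<2,\\[2pt] 1,&\tau>2.\end{cases} \tag{14}
$$

In the first regime, ICA reproduces the parabolic scaling of curvelets. In the second, the exponent takes every value in $(0,1/2)$, and heavier tails give shorter filters. The third regime contains the scale-invariant law $\tau=3$ of [9]. There the aspect ratio stays bounded, and Theorem 2 gives no information on orientation.

## VI. Summary and Future Studies

For SαS disc images, two moments of the radius determine both the elongation of the ICA filters and, to leading order, the dependence between their outputs. The Fourier basis, which decouples the Gaussian version of the model exactly, has diverging redundancy for every $\alpha<2$. This parallels the result of [12] for AR(1) processes. The new phenomenon is that wavelets also lose an unbounded amount when $\ell$ grows, and that every near-optimal transform must then use elongated filters.

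Theorem 2 describes most filters, and it describes each by a few wavelets rather than by one. The latter restriction is natural for near-optimal transforms, since replacing pairs of rows of $\mathbf H_\ell$ by their normalized sums and differences keeps $\mathrm R-\mathrm R_{\rm ICA}$ bounded. We have not proved that the filters of an exact minimizer have a single location and orientation. Other open questions are the double-logarithmic gap in (9), the denoising criterion of [12], and the effects of aliasing and of noncircular objects.

## Appendix A: Proof of Proposition 1

Let $U_t$ be the half-wave propagator, with Fourier multiplier $\mathrm e^{-\mathrm it|\xi|}$. The multiplier of $T_r$ is $r^2J(r|\xi|)$, where

$$
J(z)=2\pi J_1(z)/z=z^{-3/2}\operatorname{Re}\big(\Theta(z)\mathrm e^{\mathrm iz}\big). \tag{15}
$$

By the Hankel asymptotics of Bessel functions [16], there is a constant $\Theta_\infty\ne0$ such that $|(\Theta-\Theta_\infty)^{(k)}(z)|\le C_kz^{-k-1}$ for $z>0$ and $k\ge0$. Also, $|J(z)|+|J'(z)|\lesssim(1+z)^{-3/2}$.

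Call a multiplier *regular at scale $\lambda$* if it is supported in $|\xi|\le4\lambda$ and has bounded $C^3$ norm as a function of $\xi/\lambda$. Its kernel then has bounded $L^1$ norm, so it acts boundedly on $L^p(\mathbb T)$ for $p\ge1$.

Fix a smooth $\chi$ with values in $[0,1]$, supported in $[1/3,3]$ and equal to one on $[1/2,2]$. For dyadic $\lambda\in(1/M,8]$, let $f_\lambda$ be $f$ filtered by $\chi(|\xi|/\lambda)$. For $\lambda=1/M$, let $f_\lambda$ be the mean of $f$. We write $\operatorname{avg}_\rho$ for the uniform average over $r\in[\rho,2\rho]$. Assume that $\|\psi\|_2=1$, and put $K=K(\psi)$.

*Step 1: Two octaves.* By (4), the radii above $2^{1/\theta}\ell^2$ contribute at most half of $\mu_{\alpha/2}$. Likewise, those below $2^{-1/\theta}\ell^2$ contribute at most half of $\mu_1$. Compare (3) with each of the two expressions for $\sigma_*^\alpha$, using (2). We find octaves $\rho_0\lesssim\ell^2\lesssim\rho_1$ in the support of $q$ such that

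$$
\big(\operatorname{avg}_{\rho_i}\|T_r\psi\|_\alpha^\alpha\big)^{1/\alpha}\lesssim K\rho_i^{1/2}A_i^\beta,\qquad A_0=\ell,\quad A_1=\rho_1/\ell. \tag{16}
$$

*Step 2: From discs to waves.* Let $f\in\mathcal P$, $p\ge1$, and $\rho\in\{\rho_0,\rho_1\}$. We claim that, for each $\lambda$, some $t\in[\rho,2\rho]$ satisfies

$$
\|U_{\pm t}f_\lambda\|_p\lesssim\rho^{-1/2}(\lambda+1/\rho)^{3/2}\operatorname{avg}_\rho\|T_rf\|_p. \tag{17}
$$

The two signs give complex conjugate functions, so it suffices to treat one. The case $\lambda=1/M$ is immediate, since $T_r$ multiplies the mean by $\pi r^2$.

Suppose that $\lambda\rho\ge C_1$, a large constant. By averaging, choose $t\in[\rho,3\rho/2]$ such that, with $t'=t+1/\lambda$, both $\|T_tf\|_p$ and $\|T_{t'}f\|_p$ are $O(\operatorname{avg}_\rho\|T_rf\|_p)$. Put

$$
u=\Theta(t|\xi|)\mathrm e^{\mathrm it|\xi|},\qquad \zeta=\mathrm e^{\mathrm i|\xi|/\lambda}\,\Theta(t'|\xi|)/\Theta(t|\xi|).
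$$

For $|\xi|/\lambda\in[1/3,3]$, we have $\operatorname{Im}\zeta\ge\frac12\sin3$ and

$$
\mathrm e^{\mathrm it|\xi|}=\frac{\operatorname{Re}(\zeta u)-\bar\zeta\operatorname{Re}u}{\mathrm i\,\Theta(t|\xi|)\operatorname{Im}\zeta}.
$$

By (15), this expresses $U_{-t}f_\lambda$ as $\rho^{-1/2}\lambda^{3/2}$ times a sum of regular multipliers applied to $T_tf$ and $T_{t'}f$. Hence (17) holds.

Suppose instead that $\lambda\rho<C_1$. The function $\Sigma(z)=\int_1^2\tau^4J(\tau z)^2\,\mathrm d\tau$ is smooth and positive, and

$$
\widehat f(\xi)=\rho^{-2}\operatorname{avg}_\rho\frac{(r/\rho)^2J(r|\xi|)}{\Sigma(\rho|\xi|)}\,\widehat{T_rf}(\xi).
$$

The fraction, multiplied by $\chi(|\xi|/\lambda)\mathrm e^{\mathrm i\rho|\xi|}$, is regular at scale $\lambda$. This gives (17) with $t=\rho$.

*Step 3: Concentration at two times.* Let $p=\max(\alpha,1)$ and $\beta_0=1/p-1/2$. For each $\lambda$, there are $t_i\in[\rho_i,2\rho_i]$ with

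$$
\|U_{\pm t_i}\psi_\lambda\|_p\lesssim K^{\beta_0/\beta}(A_i/\lambda)^{\beta_0},\qquad i=0,1. \tag{18}
$$

For $\alpha\ge1$, this follows directly from (16) and (17).

For $\alpha<1$, take $f=(\rho_i^{-2}-\Delta)\psi$. Arestov's theorem [17] states that $\|F'\|_\alpha\le n\|F\|_\alpha$ for every $2\pi$-periodic trigonometric polynomial $F$ of degree $n$ and every $\alpha>0$. Applied in each variable, it gives $\|T_rf\|_\alpha\lesssim\|T_r\psi\|_\alpha$. The bound on $J$ gives $\|T_rf\|_2\lesssim\rho_i^{1/2}$. Hölder's inequality in $(x,r)$ and (16) then yield

$$
\operatorname{avg}_{\rho_i}\|T_rf\|_1\lesssim K^{\beta_0/\beta}\rho_i^{1/2}A_i^{1/2}.
$$

Now apply (17) and invert $\rho_i^{-2}-\Delta$ on the band of $f_\lambda$. The inversion costs a factor $O((\lambda+1/\rho_i)^{-2})$, and (18) follows.

*Step 4: Dispersion.* Put $t=t_0+t_1\in[\rho_1,M]$. The planar kernel of $U_t$, smoothly cut off to $|\xi|\asymp\lambda$, obeys the classical dispersive bound

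$$
O\big(\lambda^{3/2}t^{-1/2}(1+\lambda\,||x|-t|)^{-3}\big).
$$

This follows from the asymptotics of $J_0$ and integration by parts in $|\xi|$. Since $t\le M$ and $\lambda\ge1/M$, the periodized kernel is $O(\lambda^{3/2}\rho_1^{-1/2})$. The same bound holds for the kernel $M^{-2}$ of the mean. Interpolation with the $L^2$ bound shows that the operator has norm $O((\lambda^3/\rho_1)^{\beta_0})$ from $L^p$ to its dual. Therefore, by (18),

$$
\|\psi_\lambda\|_2^2=\langle U_tU_{-t_0}\psi_\lambda,\,U_{t_1}\psi_\lambda\rangle\lesssim K^{2\beta_0/\beta}\lambda^{\beta_0}. \tag{19}
$$

Summing over $\lambda$ gives $1\lesssim K^{2\beta_0/\beta}$. ∎

## Appendix B: Proof of Proposition 2

### A. Propagation of Wave Packets

Fix an integer $k\ge12$ with $k\min(\alpha,1)>2$. For $E\ge2$, we write $X\lessapprox Y$ when $X\le E^CY$. A function $\gamma$ on the plane is an *$E$-packet of length $L\ge1$ at $(x,e)$* if

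$$
\widehat\gamma(\xi)=L^{1/2}\phi(\xi\cdot e,\;L\,\xi\cdot e^\perp)\,\mathrm e^{-\mathrm i\xi\cdot x},
$$

where $\phi$ is supported in $[1/E,E]\times[-E,E]$ and $\|\phi\|_{C^{2k+1}}\le E$. Integration by parts gives

$$
|\gamma(z)|\lessapprox L^{-1/2}\big(1+|e\cdot(z-x)|+|e^\perp\cdot(z-x)|/L\big)^{-2k-1}. \tag{20}
$$

For $D\ge1$ and $t>0$, define a thickened segment and a thickened arc by

$$
\begin{aligned}
X_D(x,e)&=\{z:\ |e\cdot(z-x)|\le D,\ |z-x|\le DL\},\\
Y_D(x,e)&=\{y:\ ||y-x|-t|\le D,\ |y-x-te|\le Dt/L\}.
\end{aligned}
$$

Their areas are $O(D^2L)$ and $O(D^2t/L)$. Sums over $D$ run over $1,2,4,\dots$. In particular, (20) implies

$$
|\gamma|\lessapprox L^{-1/2}\sum_DD^{-k}\mathbf 1_{X_D(x,e)}. \tag{21}
$$

**Lemma 1.** *Let $\gamma$ be an $E$-packet of length $L$ at $(x,e)$. If $|t|\lesssim L^2$, then $U_t\gamma$ is an $E^C$-packet of length $L$ at $(x+te,e)$. If $t\ge1$ and $t\gtrsim L^2$, then*

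$$
|U_t\gamma|\lessapprox(L/t)^{1/2}\sum_DD^{-k}\mathbf 1_{Y_D(x,e)}. \tag{22}
$$

*Proof:* In the coordinates $\eta=(\xi\cdot e,L\xi\cdot e^\perp)$, we have

$$
t(|\xi|-\xi\cdot e)=\frac t{L^2}\,\frac{\eta_2^2}{\eta_1+\sqrt{\eta_1^2+\eta_2^2/L^2}}.
$$

For $|t|\lesssim L^2$, its derivatives are $\lessapprox1$ on the support of $\phi$. This proves the first claim.

For the second, we use the angular decomposition of Seeger, Sogge, and Stein [18]. Take a smooth partition of unity on the circle, with equally spaced centers $e_j$ at spacing $\asymp t^{-1/2}$ and supports of half-width at most $t^{-1/2}$. It splits $\gamma$ as $(L/\sqrt t)^{1/2}\sum_j\gamma_j$. Only directions with $|e_j-e|\lessapprox1/L$ occur, and each $\gamma_j$ is an $E^C$-packet of length $\sqrt t$ at $(x,e_j)$. By the first claim and (20),

$$
|U_t\gamma|\lessapprox(L/t)^{1/2}\sum_DD^{-2k-1}\sum_j\mathbf 1_{B_{j,D}},
$$

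where $B_{j,D}=\{y:|e_j\cdot(y-x)-t|\le D,\ |e_j^\perp\cdot(y-x)|\le D\sqrt t\}$.

The centers of these boxes are $\gtrsim\sqrt t$ apart, so each point lies in $O(D)$ of them. On $B_{j,D}$, we have $||y-x|-t|\le2D^2$ and $|y-x-te|\lessapprox Dt/L$. Thus $B_{j,D}\subset Y_{E^CD^2}(x,e)$, and (22) follows. ∎

By (15), $T_r\gamma=r^{1/2}(U_r\gamma_++U_{-r}\gamma_-)$ for $r\ge1$, where $\gamma_\pm$ are $E^C$-packets of length $L$. Negative times reduce to positive ones through $\gamma(z)\mapsto\overline{\gamma(-z)}$. With $u=\min(\alpha,1)$, Lemma 1 and (21) give

$$
\int_{\mathbb R^2}|T_r\gamma|^u\lessapprox r^{u/2}(L+r/L)^{1-u/2}.
$$

Periodization does not increase this integral, because $u\le1$. If the periodization $\psi$ of $\gamma$ has unit norm, then also $\|T_r\psi\|_2\lessapprox r^{1/2}$. Using Hölder's inequality when $\alpha>1$, we obtain $\|T_r\psi\|_\alpha\lessapprox r^{1/2}(L+r/L)^\beta$. For $L\asymp\ell$, it follows that

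$$
\sigma(\operatorname{Re}\psi)^\alpha+\sigma(\operatorname{Im}\psi)^\alpha\lessapprox\mu_{\alpha/2}\ell^\theta+\mu_1\ell^{-\theta}=2\sigma_*^\alpha. \tag{23}
$$

### B. Analysis of the Basis

For 1-periodic functions $f_0$ and $f_1$, consider

$$
\sqrt2\cos\omega(u)\,f_0(2u)+G_1(u)f_1(2u).
$$

Its squared modulus, averaged over the two points $u$ and $u+1/2$, equals $|f_0(2u)|^2+|f_1(2u)|^2$. Let $n$ be a power of two. By induction, the $n-1$ functions $G_{j,m}$ with $2\le2^j\le n$ and $0\le m<n2^{-j}$ are orthonormal for the uniform probability on any translate of $n^{-1}\mathbb Z/\mathbb Z$.

For fixed $k_1$, the second argument in (8) runs over such a translate, with $n=B/L$. Summing first over $k_2$ and then over $k_1$ shows that the arrays (8) are orthonormal. The $4L$ sectors are disjoint from one another and from their negatives. Hence the real system in Step 4 is orthonormal.

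A maximal square of side $B$ lies within $3B$ of the boundary of the triangle, so each sector has $O(M/B)$ such squares. The retained squares cover every point farther than $3L$ from the boundary. Their total area is therefore $M^2/8-O(ML)$. Each carries $(B-1)(B/L-1)\ge B^2/L-2B$ arrays, so the real system has $N-O(ML\log M)$ elements.

Every unit filter satisfies $K\le M^C$, by the Cauchy–Schwarz inequality. Since $L\le\sqrt M$, the filters added in the completion contribute at most $O(M^{3/2}\log^2M)=O(N)$ to $\sum_n\log K(\psi_n)$.

Each $G_j$ vanishes near the integers, and its derivative of order $n$ is at most $C_n2^{j(n+1/2)}$. Take $e$ parallel to $(L,\nu)$, so that $v$ is proportional to $\xi\cdot e^\perp$. On a retained square, $k_1\ge B$, and hence $\xi\cdot e\gtrsim B/M$. The modulations in (8) are linear in $\xi$ and only determine a position $x$. Thus (8) is the coefficient array of a periodized $E$-packet of length $L$, with

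$$
\log E\lesssim\log(M/B)+j+j'.
$$

There are $O(N(B/M)2^{-j-j'})$ filters with given $(B,j,j')$. By (23), the total contribution of these filters is at most

$$
CN\sum_{B,j,j'}\frac BM\,2^{-j-j'}\Big(\log\frac MB+j+j'\Big)\lesssim N.\qquad∎
$$

## Appendix C: Proof of Proposition 3

### A. An Incidence Estimate

The argument counts four-cycles, as in Erdős's bound for unit distances [19]. Related counting was applied to circle tangencies in [20]. We use the sets $X_D$ and $Y_D$ with $L=\ell$ and $t\gtrsim\ell^2$.

**Lemma 2.** *Let $P_0$ and $P_1$ be positive measures on $\mathbb R^2$ of mass at most one. Put $a_D(x,e)=P_0(X_D(x,e))$ and $b_D(x,e)=P_1(Y_D(x,e))$. Then*

$$
\int a_Db_D\,\mathrm dx\,\mathrm de\lesssim D^3. \tag{24}
$$

*For each $0<\delta<1$, there is a set $Z\subset\mathbb R^2\times S^1$ such that*

$$
|Z|\lesssim D^{12}\delta^{-3},\qquad\int_{Z^c}\min(a_D,b_D)^2\,\mathrm dx\,\mathrm de\lesssim D^{12}\delta^{1/4}. \tag{25}
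$$

*Proof:* Suppose that $|z-x|\le D\ell$ and $|y-x-te|\le Dt/\ell$. Every point $z''$ of the segment $[x,z]$ satisfies $y-z''=t(e+O(D/\ell))$. Integrating the gradient of the distance to $y$ along this segment gives

$$
|y-z|=|y-x|-e\cdot(z-x)+O(D^2). \tag{26}
$$

For fixed $z$ and $y$, the conditions $z\in X_D(x,e)$ and $y\in Y_D(x,e)$ confine $e$ to a set of measure $O(D/\ell)$. For each $e$, they confine $x$ to an area $O(D^2\ell)$. These $(x,e)$ thus have measure $O(D^3)$, and (24) follows by Fubini's theorem.

Let $D^+=C_2D^4$, with $C_2$ large, and write $a^+=a_{D^+}$ and $b^+=b_{D^+}$. The set $Z=\{a^+b^+>\delta^3\}$ has the required measure by (24). Outside $Z$, wherever $\max(a^+,b^+)>\delta$, we have $\min(a^+,b^+)^2\le\delta a^+b^+$. This part contributes $O(D^{12}\delta)$ to (25). It remains to show that

$$
\int_{\mathcal L}a_Db_D\lesssim D^3\delta^{1/4},\qquad\mathcal L=\{a^+\le\delta,\ b^+\le\delta\}. \tag{27}
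$$

If $\ell\le C_3D$, the integral is at most $\delta\int a_D\lesssim\delta D^3$. So assume that $\ell>C_3D$, with $C_3$ large. After splitting $\mathcal L$ into boundedly many pieces, we may assume that $e$ lies in an arc of length $1/20$ centered at some $e_0$.

Call $(z,y)$ an *edge* if the set of $(x,e)\in\mathcal L$ with $z\in X_D(x,e)$ and $y\in Y_D(x,e)$ has positive measure. Let $\varpi$ be the $P_0\times P_1$ measure of the edges. The integral in (27) is then $O(D^3\varpi)$. Call $(z,z',y,y')$ a *cycle* if $(z,y)$, $(z',y)$, $(z,y')$, and $(z',y')$ are all edges. By two applications of the Cauchy–Schwarz inequality, the cycles have measure at least $\varpi^4$.

For an edge, $y-z$ has length at least $t/2$ and direction within $1/20$ of $e_0$. Also, $|y-z|^2=t^2+O(D^2t)$ by (26). Taking differences around a cycle shows that each of

$$
(z-z')\cdot(2y-z-z'),\qquad(y-y')\cdot(y+y'-2z),\qquad(y-y')\cdot(z-z')
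$$

is $O(D^2t)$. We deduce that, for a large constant $C_4$,

$$
|z-z'|\le C_4D^2\ell\qquad\text{or}\qquad|y-y'|\le C_4D^2t/\ell. \tag{28}
$$

Indeed, if both inequalities failed, the first two bounds would place the directions of $z-z'$ and $y-y'$ within $1/10$ of $\pm e_0^\perp$. The third inner product would then exceed $\frac12C_4^2D^2t$ in modulus, a contradiction.

Fix an edge $(z,y)$ and one associated $(x,e)\in\mathcal L$. Let $(z',y')$ complete a cycle, and apply (26) with $CD^2$ in place of $D$. In the first case of (28),

$$
e\cdot(z'-x)=|y-x|-|y-z'|+O(D^4)=O(D^4),
$$

so $z'\in X_{D^+}(x,e)$. In the second case,

$$
|y'-x|=|y'-z|+e\cdot(z-x)+O(D^4)=t+O(D^4),
$$

so $y'\in Y_{D^+}(x,e)$. Since $(x,e)\in\mathcal L$, these pairs $(z',y')$ have measure at most $2\delta$. Hence $\varpi^4\le2\delta$, which proves (27). ∎

### B. Approximation by Wavelets

By (19), the terms of (6) with frequency below $E^{-C}$ have total norm at most $1/(2E)$, provided that $C$ is large. There remain $O(\log E)$ terms. If the mean is among them, it is already a multiple of the constant wavelet, with a coefficient of modulus at most one. Fix any other remaining $\lambda$, and put $W(x,e)=\langle\psi,g_{\lambda,x,e}\rangle$. We claim that, for every $0<\eta<1$,

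$$
W=W'+W'',\qquad\|W'\|_1\lessapprox\eta^{-C},\qquad\|W''\|_2\lessapprox\eta, \tag{29}
$$

where the norms are taken on $\mathbb T\times S^1$.

This claim implies the proposition. The synthesis map $W\mapsto\lambda^2\int Wg_{\lambda,x,e}$ has norm at most $\lambda$ between the $L^2$ spaces, so $W''$ contributes an error $\lessapprox\eta$. For $W'$, we use Maurey's sampling argument. Draw $n$ independent points with density $|W'|/\|W'\|_1$, and replace the integral by the empirical mean. Each wavelet has $O(N/\ell)$ nonzero Fourier coefficients, so (5) gives $\|g_{\lambda,x,e}\|_2\lessapprox1$. The mean-square error is therefore $\lessapprox\|W'\|_1^2/n$, and the coefficients have modulus $\lambda^2\|W'\|_1/n$. It suffices to take $1/\eta$, and then $n$, as large fixed powers of $E$.

To prove (29), let $f_0=U_{-t_0}\psi_\lambda$ and $f_1=U_{t_1}\psi_\lambda$. By (18), $\|f_i\|_p\lessapprox A_i^{\beta_0}$. Write $f_i=f_i'+f_i''$, where $f_i'$ keeps the values of modulus greater than $\eta^{2/(2-p)}A_i^{-1/2}$. Then

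$$
\|f_i'\|_1\lessapprox\eta^{-C}A_i^{1/2},\qquad\|f_i''\|_2\lessapprox\eta. \tag{30}
$$

Viewing the $f_i$ as periodic functions on the plane, we have

$$
W(x+t_0e,e)=\int_{\mathbb R^2}f_0\,\overline\gamma=\int_{\mathbb R^2}f_1\,\overline{U_t\gamma},\qquad\gamma=U_{-t_0}\gamma_{\lambda,x+t_0e,e},\quad t=t_0+t_1.
$$

The shift by $t_0e$ preserves $\mathrm dx\,\mathrm de$. Since $t_0\lesssim\ell^2\lesssim t$, Lemma 1 shows that $\gamma$ is an $E^C$-packet at $(x,e)$ and that (22) applies to it. By Plancherel's theorem, the contributions of $f_0''$ and $f_1''$ have $L^2$ norm $\lessapprox\eta$. Apart from these errors, (21), (22), and (30) bound $|W(x+t_0e,e)|$ by $E^C\eta^{-C}F(x,e)$, where

$$
F=\min\Big(\sum_DD^{-k}a_D,\ \sum_DD^{-k}b_D\Big).
$$

Here $a_D$ and $b_D$ come from periodic measures with densities proportional to $|f_0'|$ and $|f_1'|$ and mass at most one per period.

The minimum of two sums is at most the sum of the pairwise minima. Grouping the pairs by their larger index gives, for any $D_0\ge1$,

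$$
F\le2\sum_{D\le D_0}D\min(a_D,b_D)+2\sum_{D>D_0}D^{1-k/2}(a_Db_D)^{1/2}.
$$

As $x$ runs over one period, the sets $X_D$ and $Y_D$ stay in a ball of radius $O(DM)$. Each periodic measure has mass $O(D^2)$ on this ball. We may thus apply Lemma 2 to the restricted measures, divided by $CD^2$.

By (24), $\int a_Db_D\lesssim D^7$, so the second sum has $L^2$ norm $O(1/D_0)$. By (25), the first sum splits into a part of $L^1$ norm $O(D_0^C\delta^{-3})$ and a part of $L^2$ norm $O(D_0^C\delta^{1/8})$. Taking $D_0$, and then $1/\delta$, as large fixed powers of $1/\eta$ proves (29). ∎

## Appendix D: Proof of Proposition 4

Let $\tilde q(r)=r^{\alpha/2}q(r)/\mu_{\alpha/2}$, which is a probability density, and let $\tilde{\mathbf s}=\mu_{\alpha/2}^{-1/\alpha}\mathbf s$. The quantity to be bounded is $\mathbb H(\tilde{\mathbf s})/N$.

### A. Lower Bound

The zeros of $J$ are simple and lie outside $[0,2]$. Together with (15), this shows that the negative part of $\log((1+z)^{3/2}|J(z)|)$ is bounded on $[0,2]$ and has uniformly bounded integrals over unit intervals. Since $1+r|\xi|\lesssim r$, we obtain

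$$
\operatorname{avg}_\rho\log^-\big|r^{3/2}J(r|\xi|)\big|\le C,\qquad\xi\in\Omega,\ \rho\ge1, \tag{31}
$$

where $\log^-=\max(-\log,0)$.

The characteristic function of $\tilde{\mathbf s}$ is the geometric mean, over $r\sim\tilde q$ and $x$ uniform in $[0,1]^2$, of

$$
\Phi_{r,x}(\psi)=\exp\Big(-\sum_{n\in(\mathbb Z/M\mathbb Z)^2}\big|r^{-1/2}T_r\psi(n+x)\big|^\alpha\Big).
$$

A linear change of variables gives

$$
\int_{\mathcal P}\Phi_{r,x}=\Big(\int_{\mathbb R}\mathrm e^{-|u|^\alpha}\mathrm du\Big)^N\prod_{\xi\in\Omega}\big|r^{3/2}J(r|\xi|)\big|^{-1}.
$$

By Hölder's inequality, the integral of a geometric mean is at most the geometric mean of the integrals. By (2) and (31), the latter is at most $C^N$. Thus $\tilde{\mathbf s}$ has a density bounded by $C^N$, and $\mathbb H(\tilde{\mathbf s})\ge-CN$.

### B. Upper Bound

The operator $M^{-2}-\Delta$ on $\mathcal P$ has log-determinant $O(N)$. It therefore suffices to treat $\mathbf u=(M^{-2}-\Delta)\tilde{\mathbf s}$. The Poisson representation of stable integrals [13] gives

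$$
\mathbf u=\sum_ja_j\,\mathbf d(x_j,r_j)
$$

in law, where the points $(a_j,x_j,r_j)$ have intensity $c|a|^{-1-\alpha}\mathrm da\,\mathrm dx\,\tilde q(r)\,\mathrm dr$. The vector $\mathbf d(x,r)$ has unitary Fourier coefficients

$$
M^{-1}(M^{-2}+|\xi|^2)\,r^{3/2}J(r|\xi|)\,\mathrm e^{-\mathrm i\xi\cdot x}.
$$

Hence $\mathbf d$ and its first derivatives in $(x,r)$ have norm $O(1)$.

Define $V\ge1$ by $V^\alpha=\log(\mathrm e\ell)$. For each point with $|a|>V$, round $a$ to the nearest integer $\bar a$, and round $x$ and $r$ down to the grid of mesh $1/|\bar a|$. Let $\bar{\mathbf u}$ be the sum of these rounded terms. Each rounding error has norm $O(1)$ and is odd in $a$. The variance formula for Poisson sums then gives

$$
\mathbb E\|\mathbf u-\bar{\mathbf u}\|_2^2\lesssim NV^{2-\alpha}.
$$

Each pixel contains a Poisson number of rounded points, with mean $O(V^{-\alpha})$ and entropy $O(1)$. A positive integer-valued variable $n$ has entropy $O(1+\mathbb E\log n)$. Moreover, Jensen's inequality gives

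$$
\mathbb E_{\tilde q}\log r\le\theta^{-1}\log\mathbb E_{\tilde q}\,r^\theta=2\log\ell.
$$

Given its pixel, a rounded point thus has entropy $O(1+\log V+\log\ell)=O(V^\alpha)$. It follows that the discrete entropy of $\bar{\mathbf u}$ is $O(N)$. The Gaussian maximum-entropy bound now yields

$$
\mathbb H(\mathbf u)\le CN+\mathbb H(\mathbf u-\bar{\mathbf u}\mid\bar{\mathbf u})\le CN+\tfrac N2\log V^{2-\alpha}=CN+N\beta\log\log(\mathrm e\ell).\qquad∎
$$

## Appendix E: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

By (7) and Propositions 1 and 2,

$$
\mathrm R_0-C\le\mathrm R_{\rm ICA}\le\mathrm R(\mathbf H_\ell)\le\mathrm R_0+C. \tag{32}
$$

This proves (10). Since $\log\sigma_*=\frac1\alpha\log\mu_{\alpha/2}+\beta\log\ell$, Proposition 4 gives (9).

For (11), let $Q$ be the multiplier $\cos^2(\xi_1/2)\cos^2(\xi_2/2)$ on $\mathcal P$. It is a weighted average of nine translations, so $\sigma(Q\psi)\lesssim\sigma(\psi)$. Its determinant is $2^{-4M(M-1)}\ge16^{-N}$. The function $\cos^2(\xi/2)\mathbf 1_{[-\pi,\pi]}(\xi)$ has an integrable inverse Fourier transform, so

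$$
\|T_rQ\psi_n\|_\infty\le\|Q\psi_n\|_1\lesssim\|\mathbf h_n\|_1.
$$

By (31) and Jensen's inequality, $\operatorname{avg}_\rho r^4J(r|\xi|)^2\gtrsim\rho$ on $\Omega$. Consequently,

$$
\rho\,\|Q\psi_n\|_2^2\lesssim\operatorname{avg}_\rho\|T_rQ\psi_n\|_2^2\lesssim\|\mathbf h_n\|_1^{2-\alpha}\operatorname{avg}_\rho\|T_rQ\psi_n\|_\alpha^\alpha.
$$

Summing over the octaves with their probabilities gives

$$
K(\psi_n)\gtrsim\ell^\beta\,\|Q\psi_n\|_2^{2/\alpha}\,\|\mathbf h_n\|_1^{-2\beta}.
$$

Hadamard's inequality gives $\prod_n\|Q\psi_n\|_2\ge16^{-N}|\det\mathbf H|$. Inserting these two bounds in (7), and using $2/\alpha-1=2\beta$ and (32), proves (11).

For (12), let $\psi$ be a normalized real sinusoid of frequency $\xi$. Then $\|\psi\|_\alpha\asymp N^\beta$, so

$$
K(\psi)^\alpha\asymp(N/\ell)^{\theta}\int\big|r^{3/2}J(r|\xi|)\big|^\alpha\,\tilde q(r)\,\mathrm dr.
$$

The integral is at least $c$, by (31) and Jensen's inequality. It is at most $C(1/M+|\xi|)^{-3\alpha/2}$, and the logarithm of this bound has a bounded mean over $\Omega$. Now (7) and (32) give (12). ∎

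### B. Proof of Theorem 2

By (7), (32), and Hadamard's inequality, $\sum_n\log K(\psi_n)\le(\Gamma+C)N$. Every term is at least $-C$, by Proposition 1. For $E\ge2$, at most $C(1+\Gamma)N/\log E$ filters can therefore have $K(\psi_n)>E$.

Apply Proposition 3 to the other filters, with $E=m^c$ and $c$ the reciprocal of the exponent in that proposition. This gives (13) whenever $m^c\ge2$. For smaller $m$, the statement is trivial once $C$ is large enough. ∎
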